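\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\newcommand{\xast}{x^{\ast}}
\newcommand{\hx}{\hat x}
\newcommand{\ha}{\hat\alpha}
\newcommand{\z}{z^{\delta}}
\newcommand{\Cad}{C^{\delta}(\alpha)}
\newcommand{\af}{A_{\varphi}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bigo}{\mathcal O}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spc}{\operatorname{SPC}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dtv}{\Delta_{\mathrm{TV}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem*{notation}{Notation}

\title[The price of exact coverage]{The price of exact coverage for preconditioned priors in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

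\begin{document}

\begin{abstract}
Agapiou and Math\'e showed that a data-dependent center removes the saturation of a rescaled Gaussian prior in linear inverse problems. We ask whether the center can also give credible balls their nominal frequentist coverage. We work with a prior covariance of power type that commutes with the forward problem, with both spectra non-increasing. An explicit linear preconditioner then yields asymptotically exact coverage, but this has a price. Over a Sobolev ball of order $\beta>1/4$, for moderately and for severely ill-posed operators, exact coverage is compatible with every contraction rate slower than the minimax rate for smoothness $\beta-1/4$. No data-dependent choice of center and scale, linear or not, combines it with that rate itself. In the direct problem no data-dependent Gaussian prior at all recovers the quarter of a derivative. For moderately ill-posed operators we also determine the price of a Bernstein--von Mises theorem in total variation. For Sobolev balls inside the Cameron--Martin space it is half a derivative up to an explicit smoothness. Beyond that point a partial saturation sets in, which no center can remove.
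\end{abstract}
\maketitle

\section{Setup}\label{sec:setup}

Let $T\colon X\to Y$ be a bounded injective linear operator between real separable Hilbert spaces. An element $\xast\in X$ is to be recovered from
\[
\z=T\xast+\delta\xi ,
\]
where $\xi$ is Gaussian white noise and the noise level $\delta>0$ is small. We write $\PP_{\xast}$ and $\E_{\xast}$ for probability and expectation in this model. The prior is $\cN(m,\frac{\delta^2}{\alpha}C_0)$, with a fixed positive definite trace class operator $C_0$, a scale $\alpha>0$ and a center $m\in X$. The posterior is a Gaussian measure $\cN(\hx,\Cad)$.

\subsection*{Contraction and coverage}
The accuracy of the posterior is measured by the \emph{squared posterior contraction}
\[
\spc(\xast):=\E_{\xast}\bigl[\norm{\hx-\xast}^2+\tr\Cad\bigr].
\]
For $m=0$ its decay saturates: beyond a certain smoothness of $\xast$, no scale gives the minimax rate \cite{KVZ}. Agapiou and Math\'e \cite{AM} compute $m$ from the data by a regularization step. With this \emph{preconditioning} they obtain the minimax rate over Sobolev balls of every order, so their rates for these balls cannot be improved.

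A posterior also reports uncertainty, and here there is room for improvement. Let $r_\gamma$ be the radius of the smallest closed ball around $\hx$ with posterior mass at least $\gamma\in(0,1)$. For a smoothness class $\af$ we define the \emph{coverage} and the \emph{coverage error} by
\[
\cov_\gamma(\xast):=\PP_{\xast}\bigl(\norm{\hx-\xast}\le r_\gamma\bigr),
\qquad
\Delta:=\sup_{\xast\in\af}\ \sup_{0<\gamma<1}|\cov_\gamma(\xast)-\gamma| .
\]
A procedure is \emph{calibrated} if $\Delta\to0$ as $\delta\to0$.

Can a Gaussian posterior be calibrated? For centered priors of power type the answer is negative, as is known since Cox \cite{Cox} and Freedman \cite{Fr}. By \cite[Thm.~4.2]{KVZ}, the coverage tends to one if the scale undersmooths, and in the worst case to zero if it oversmooths. Leahu \cite{Le} obtains positive results, but with priors that give no mass to the parameter space.

Later studies change the set or the goal. Castillo and Nickl \cite{CN}, Ray \cite{Ray}, and Giordano and Kekkonen \cite{GK} prove exact coverage for credible sets built from weaker norms. Szab\'o, van der Vaart and van Zanten \cite{SVZ} and Belitser \cite{Be} inflate the balls and bound their coverage from below. The construction in \cite{Be} also uses data-dependent centers.

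Is there an obstruction to calibration at the minimax rate? The classical lower bounds for confidence balls \cite{Li,Ba,RV} show none. They bound the radius by the minimax rates of testing and of estimation, and conservative balls of minimax radius exist. For Sobolev balls the lower bound proved here is of larger order than both of these rates.

\subsection*{Paradigm}
The center does not affect the posterior covariance, but it can move the posterior mean. We use this freedom to make the sampling error imitate the posterior, and we determine how well this can be done. Under the commutativity and power type conditions of Assumption~\ref{ass:link} we find the following.
\begin{itemize}
\item In \cite{AM} the scale balances the squared bias against the posterior spread. For calibration the squared bias has to be multiplied by $\sqrt N$, where $N$ is the effective dimension. The resulting upper and lower bounds have constants that do not depend on $T$ or on the smoothness class (Theorem~\ref{thm:main}).
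\item For Sobolev smoothness $\beta>1/4$ this costs exactly a quarter of a derivative. The loss occurs for all data-dependent centers and scales, and it occurs even at $\xast=0$ (Theorem~\ref{thm:rate}).
\item For moderately ill-posed operators it does not help to learn the prior variances from the data, as long as they are non-increasing. If $T=I$, no data-dependent covariance helps. A faster procedure is miscalibrated at a generic fixed truth (Theorem~\ref{thm:gauss}).
\item For moderately ill-posed operators and Sobolev smoothness, calibration in total variation is possible exactly when the class lies in the Cameron--Martin space. It costs at least half a derivative, and for very smooth truths the cost depends on the prior again (Theorem~\ref{thm:tv}).
\end{itemize}

The factor $\sqrt N$ is easy to explain for a projection estimator, or for a diffuse truncated prior as in \cite{Bo}. The squared bias must then be small compared with the standard deviation of a $\chi^2_N$ variable, not only with its mean. The main point of this study is that no nonlinear correction avoids this requirement, although such a correction may estimate the bias or the loss from the data. We are not aware of an earlier lower bound of this kind.

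\subsection*{Outline}
Section~\ref{sec:frame} introduces the procedures that we compare. The assumptions, the calibrating preconditioner and the four theorems are in Section~\ref{sec:main}. Section~\ref{sec:examples} evaluates them for three of the examples in \cite{AM}. All proofs are collected in Section~\ref{sec:proofs}.

\section{Setting the frame}\label{sec:frame}

Put $B:=TC_0^{1/2}$. The posterior mean and covariance are, see \cite[\S~2]{AM},
\begin{align*}
\hx&=m+C_0^{1/2}(\alpha I+B^*B)^{-1}B^*(\z-Tm),\\
\Cad&=\delta^2C_0^{1/2}(\alpha I+B^*B)^{-1}C_0^{1/2}.
\end{align*}
The operator $\Cad$ decreases as $\alpha$ grows. The \emph{net posterior spread} $S(\alpha):=\delta^{-2}\tr\Cad$ is a continuous decreasing bijection of $(0,\infty)$ \cite[Lem.~3.3]{AM}.

\begin{Def}[empirical prior]
An \emph{empirical prior} is a pair $(m,\ha)$ with values in $X\times(0,\infty)$ which is a measurable function of $\z$ and of an independent auxiliary random variable. It may depend on $\delta$, $T$, $C_0$ and the smoothness class. Its posterior is obtained by inserting $(m,\ha)$ into the formulas above.
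\end{Def}

From now on the auxiliary variable is counted as part of the data. By Markov's inequality every empirical prior satisfies
\begin{equation}\label{eq:markov}
\PP_{\xast}(\ha<\alpha)\le\frac{\spc(\xast)}{\delta^2S(\alpha)},\qquad\alpha>0 .
\end{equation}
The lower bounds will hold for all empirical priors. For the upper bounds the form proposed in \cite{AM} suffices.

\begin{Def}[linear preconditioner]
A \emph{linear preconditioner} is an empirical prior with a deterministic scale $\alpha$ and with center $m=C_0^{1/2}g_\alpha(B^*B)B^*\z$, for some real function $g_\alpha$.
\end{Def}

\section{Assumptions and main results}\label{sec:main}

\subsection{Link condition, source sets and effective dimension}
The following assumption is in force throughout.

\begin{ass}\label{ass:link}
There is an orthonormal basis $(e_j)_{j\ge1}$ of $X$ with $C_0e_j=c_je_j$ and $T^*Te_j=\kappa_j^2e_j$, where $c_j=j^{-1-2a}$ for some $a>0$, and $\kappa_1\ge\kappa_2\ge\dots>0$.
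\end{ass}

This is the link condition of \cite{AM}, for the priors used in all examples there. It includes $T=I$. Smoothness is described by the \emph{source set}
\[
\af:=\Bigl\{x\in X:\ \norm{x}_\varphi^2:=\sum_{j\ge1}x_j^2/\varphi_j^2\le1\Bigr\},\qquad x_j:=\langle x,e_j\rangle,
\]
where $\varphi_1\ge\varphi_2\ge\dots>0$ tends to zero. The choice $\varphi_j=j^{-\beta}$ gives the Sobolev ball $S^\beta$.

In coordinates we observe $y_j=\xast_j+\sqrt{n_j}\,\xi_j$, with $n_j:=\delta^2/\kappa_j^2$ and independent standard normal $\xi_j$. The eigenvalues of $B^*B$ are $\lambda_j:=\kappa_j^2c_j$. With $v_j:=\lambda_j/(\alpha+\lambda_j)$, the posterior means and variances are
\[
\hx_j=m_j+v_j(y_j-m_j),\qquad w_j:=n_jv_j=\frac{\delta^2c_j}{\alpha+\lambda_j}.
\]
A linear preconditioner gives $\hx_j=q_jy_j$, where
\begin{equation}\label{eq:q}
q_j=v_j\bigl(1+\alpha g_\alpha(\lambda_j)\bigr),\qquad m_j=\frac{q_j-v_j}{1-v_j}\,y_j .
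\end{equation}
We shall specify it by its \emph{multipliers} $q_j$.

\begin{notation}
We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. In Lemmas~\ref{lem:spec} and~\ref{lem:radial} and in the proof of Theorem~\ref{thm:main} these constants depend only on $a$. Elsewhere they may depend on $(\kappa_j)$ and $(\varphi_j)$ as well. The standard normal distribution function is $\Phi$.
\end{notation}

The \emph{effective dimension} and the prior variance at that index are
\[
N=N(\alpha):=\min\{j:\lambda_j\le\alpha\},\qquad h=h(\alpha):=\delta^2c_N/\alpha .
\]

\begin{lem}\label{lem:spec}
We have $n_j\lesssim h$ for $j<N$, and $n_j\ge h$ for $j\ge N$. Moreover $\norm{\Cad}\asymp h$, and
\[
\sum_{j\ge N}w_j\asymp\sum_{j\ge1}w_j=\delta^2S(\alpha)\asymp Nh,
\qquad
\sum_{j\ge N}w_j^2\asymp\sum_{j\ge1}w_j^2\asymp Nh^2 .
\]
\end{lem}

\subsection{Bounding the coverage error}
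The calibrating preconditioner leaves the lowest frequencies unbiased. It uses the others to match the mean and the variance of the squared posterior radius.

Fix a large integer $L$ and let $k:=\lfloor N/L\rfloor$. Put
\[
U_i:=\sum_{j\ge N}w_j^i-\sum_{j\le k}(n_j^i-w_j^i)\quad(i=1,2),\qquad
\bar h:=\frac{U_2}{U_1},\qquad N':=\Bigl\lceil\frac{U_1}{\bar h}\Bigr\rceil .
\]
By Lemma~\ref{lem:spec} the subtracted sums are $\lesssim Nh^i/L$. If $L$ is large in terms of $a$, then $U_i\asymp Nh^i$, and hence $\bar h\asymp h$ and $N'\asymp N$. Define
\begin{equation}\label{eq:filter}
q_j:=\begin{cases}
1,&j\le k,\\
\sqrt{v_j},&k<j<N,\\
\sqrt{\bar h/n_j},&N\le j<N+N',\\
0,&j\ge N+N'.
\end{cases}
\end{equation}
These multipliers depend neither on $\delta$ nor on $\varphi$. For $j\ge N+N'$ we have $m_j=-\lambda_jy_j/\alpha$, so $m\in X$ almost surely.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:link} there are an integer $L\ge2$ and constants $\underline c,\overline c>0$, depending only on $a$, such that the following holds for all $\delta,\alpha>0$ and all source sets $\af$, with $N=N(\alpha)$.
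\begin{enumerate}
\item Every empirical prior with $\PP_0(\ha\ge\alpha)\ge1/2$ satisfies
\[
\Delta\ge\underline c\,\min\Bigl\{1,\frac{\sqrt N\,\varphi_{LN}^2}{\delta^2S(\alpha)}\Bigr\}-\overline c\,\frac{\log(2N)}{\sqrt N}.
\]
This applies in particular if $\ha=\alpha$, or if $\spc(0)\le\delta^2S(\alpha)/2$.
\item The linear preconditioner \eqref{eq:filter} satisfies
\[
\Delta\le\overline c\,\Bigl(\frac{\sqrt N\,\varphi_{\lceil N/L\rceil}^2}{\delta^2S(\alpha)}+\frac1{\sqrt N}\Bigr),
\qquad
\sup_{\af}\spc\le\overline c\,\bigl(\delta^2S(\alpha)+\varphi^2_{\lceil N/L\rceil}\bigr).
\]
\end{enumerate}
\end{thm}

\begin{rem}
By \eqref{eq:q} the residual of $g_\alpha$ is $1-\lambda_jg_\alpha(\lambda_j)=(1-q_j)/(1-v_j)$. For \eqref{eq:filter} it is uniformly bounded, and it vanishes for $j\le k$. If $\kappa_j=j^{-p}$ and $\alpha\le1$, then $v_j\gtrsim1$ for $j<N+N'$, so that $|g_\alpha(\lambda_j)|\lesssim1/\alpha$ for all $j$. In this case $g_\alpha$ meets the requirements on a regularization filter in \cite[Def.~1]{AM}. The multiplier $\sqrt{v_j}$ is known in image restoration as power spectrum equalization \cite{AH}.
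\end{rem}

\subsection{The best calibrated rate}
We now optimize over the scale. A non-increasing positive sequence $(t_j)$ is called \emph{doubling} if $\inf_jt_{2j}/t_j>0$.

\begin{ass}\label{ass:reg}
The sequence $\sqrt j\,\varphi_j^2$ is eventually non-increasing and tends to zero. At least one of $(\kappa_j)$ and $(\varphi_j)$ is doubling.
\end{ass}

The relevant rate is
\begin{equation}\label{eq:R}
R_\delta:=\max_{j\ge1}\ \min\bigl\{\sqrt j\,\varphi_j^2,\ \delta^2j/\kappa_j^2\bigr\}.
\end{equation}
This is the usual balance of squared bias and variance, with $\varphi_j$ replaced by $j^{1/4}\varphi_j$.

\begin{thm}\label{thm:rate}
Under Assumptions~\ref{ass:link} and~\ref{ass:reg} the following holds as $\delta\to0$.
\begin{enumerate}
\item Every calibrated family of empirical priors has $\liminf\spc(0)/R_\delta>0$. If $(\varphi_j)$ is doubling, then even $\spc(0)/R_\delta\to\infty$.
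\item Let $M_\delta\to\infty$, and choose $\alpha$ from $\delta^2S(\alpha)=M_\delta R_\delta$. Then the linear preconditioner \eqref{eq:filter} is calibrated, and $\sup_{\af}\spc=\bigo(M_\delta R_\delta)$.
\end{enumerate}
\end{thm}

The lower bound holds at the smoothest possible truth. Calibration over $\af$ therefore rules out adaptation to any smaller source set.

\subsection{Arbitrary Gaussian priors}
One may suspect that the loss is caused by the fixed shape $C_0$, or by the uniformity in the definition of $\Delta$. For moderately ill-posed operators the next result removes both features. We consider priors $\cN(m,\Lambda)$ in which the center and the trace class covariance $\Lambda$ are measurable functions of the data. The SPC and the coverage are defined as before, from the resulting Gaussian posterior.

\begin{thm}\label{thm:gauss}
Let $\kappa_j=j^{-p}$ with $p\ge0$, and let Assumption~\ref{ass:reg} hold. If $p>0$, assume that $\Lambda$ is diagonal in $(e_j)$ with non-increasing entries. If $p=0$, let $\Lambda$ be arbitrary. Fix $0<\gamma_1<\gamma_2<1$.
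\begin{enumerate}
\item If $\spc(0)=o(R_\delta)$, then
\[
\limsup_{\delta\to0}\Bigl[\inf_{x\in\af}\cov_{\gamma_2}(x)-\cov_{\gamma_1}(0)\Bigr]\le0 .
\]
\item If $\spc(x)=o(R_\delta)$ for each fixed $x\in\af$, then
\[
\liminf_{\delta\to0}\cov_{\gamma_2}(x)\le\limsup_{\delta\to0}\cov_{\gamma_1}(x)
\]
for all $x$ outside a meager subset of the complete metric space $(\af,\norm{\cdot}_\varphi)$.
\end{enumerate}
\end{thm}

Thus a faster procedure cannot be exact at two different levels. For instance, if its $99\%$ balls are asymptotically honest over $\af$, then its $1\%$ balls cover $\xast=0$ with asymptotic probability at least $99\%$. The theorem includes priors with estimated regularity \cite{KSVZ} and priors with estimated truncation, with any center.

\subsection{Calibration in total variation}
Finally we ask for more than balls. For an empirical prior define the standardized error $W(x)\in\mathbb R^{\mathbb N}$ by
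\[
W_j(x):=(\hx_j-x_j)/\sqrt{w_j(\ha)} .
\]
If $x$ is drawn from the posterior, then $W(x)$ has law $\mu:=\cN(0,1)^{\otimes\mathbb N}$. Hence $\{x:W(x)\in F\}$ has credibility $\mu(F)$ for each Borel set $F$. Put
\[
\dtv:=\sup_{\xast\in\af}\ \sup_F\ \bigl|\PP_{\xast}(W(\xast)\in F)-\mu(F)\bigr| .
\]
For a deterministic scale this is the largest total variation distance between the law of $\hx-\xast$ and the centered posterior. Then $\Delta\le\dtv$, and $\dtv\to0$ is a Bernstein--von Mises theorem for the whole parameter.

\begin{thm}\label{thm:tv}
Let $\kappa_j=j^{-p}$ with $p\ge0$, and $\af=S^\beta$ with $\beta>0$. Put $D:=1+2a+2p$. If $\beta<a+1/2$, then $\dtv=1$ for every empirical prior and every $\delta$. If $\beta\ge a+1/2$, put
\[
\beta':=\beta-\max\Bigl\{\frac12,\ \frac{1+2\beta+2p}{4D+2}\Bigr\},\qquad
R'_\delta:=\delta^{\frac{4\beta'}{1+2\beta'+2p}} .
\]
Then the following holds as $\delta\to0$.
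\begin{enumerate}
\item Every family of empirical priors with $\sup_{S^\beta}\spc=o(R'_\delta)$ has $\dtv\to1$.
\item For every $M_\delta\to\infty$ there are linear preconditioners with $\dtv\to0$ and $\sup_{S^\beta}\spc=\bigo(M_\delta R'_\delta)$.
\end{enumerate}
\end{thm}

\begin{rem}
For a deterministic scale, minimizing $\dtv$ is a problem of Le Cam deficiency. It is related to sample amplification, and our lower bound adapts the coordinatewise voting argument of \cite{AGHSV} to data-dependent scales. A shift by half a derivative in the optimal scale was observed for linear functionals in \cite[\S~5]{KVZ}. The filters in item~(2) obey $\sqrt t\,|g_\alpha(t)|\le\alpha^{-1/2}$ on the spectrum, but not the stronger bound $|g_\alpha|\lesssim1/\alpha$ of \cite[Def.~1]{AM}.
\end{rem}

\section{Examples and discussion}\label{sec:examples}

The minimax rates quoted below can be found in \cite{AM,Ca}.

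\subsection{Moderately ill-posed operator under Sobolev smoothness}
Let $\kappa_j=j^{-p}$ and $\varphi_j=j^{-\beta}$ with $\beta>1/4$. The maximum in \eqref{eq:R} is attained at $j\asymp\delta^{-4/(1+4\beta+4p)}$, and
\[
R_\delta\asymp\delta^{\frac{8\beta-2}{1+4\beta+4p}}=\delta^{\frac{4(\beta-1/4)}{1+2(\beta-1/4)+2p}} .
\]
This is the minimax rate for smoothness $\beta-1/4$. It does not involve $a$, so calibrated balls do not saturate.

Theorem~\ref{thm:main} also describes the transition. For $\alpha=N^{-D}$ the spread is of order $\delta^2N^{1+2p}$. The least coverage error over all centers is then of exact order $\delta^{-2}N^{-(1+4\beta+4p)/2}$, provided this quantity is at most one and exceeds a large multiple of $\log(2N)/\sqrt N$.

In total variation the loss is $1/2$ for $a+1/2\le\beta\le1+2a+p$. For larger $\beta$ it grows linearly, with slope $1/(2D+1)$. The reason is that the posterior variances $w_j$ are slightly smaller than the noise variances $n_j$. At low frequencies no estimator can reproduce this reduction. For balls the mismatch can be offset at other frequencies, but in total variation it cannot.

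As an illustration let $T=I$, $\beta=1$ and $a\le1/2$. The minimax rate is $\delta^{4/3}$, the threshold for calibrated balls is $\delta^{6/5}$, and the threshold for total variation is $\delta$.

\subsection{Severely ill-posed operator under Sobolev smoothness}
Let $\kappa_j=\exp(-qj^b)$ with $q,b>0$, and $\varphi_j=j^{-\beta}$ with $\beta>1/4$. The maximum in \eqref{eq:R} is attained at $j\asymp\log^{1/b}(1/\delta)$, so that
\[
R_\delta\asymp\log^{-2(\beta-1/4)/b}(1/\delta).
\]
Again a quarter of a derivative is lost. In this example preconditioning is not needed for optimal contraction \cite[\S~4.3]{AM}, but it does provide calibration.

\subsection{Moderately ill-posed operator under analytic smoothness}
Let $\kappa_j=j^{-p}$ and $\varphi_j=e^{-\beta j}$. Then $R_\delta\asymp\delta^2\log^{1+2p}(1/\delta)$, which is the minimax rate. Here the factor $M_\delta$ can be dropped. Indeed, take $\alpha=N^{-D}$ with $N=\lceil2L\beta^{-1}\log(1/\delta)\rceil$. Then $\varphi^2_{\lceil N/L\rceil}\le\delta^4$, and Theorem~\ref{thm:main}(2) gives $\Delta\to0$ and $\sup_{\af}\spc=\bigo(R_\delta)$.

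\subsection{Summary and discussion}
Table~\ref{tab} collects the rates. Wherever Sobolev smoothness is assumed, minimax contraction as in \cite{AM} excludes calibration.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.7}
\centering
\begin{tabular}{||c|c||c|c||}
\hline\hline
$\kappa_j$&$\varphi_j$&minimax rate&calibration threshold $R_\delta$\\
\hline\hline
$j^{-p}$&$j^{-\beta}$&$\delta^{4\beta/(1+2\beta+2p)}$&$\delta^{(8\beta-2)/(1+4\beta+4p)}$\\
$e^{-qj^b}$&$j^{-\beta}$&$\log^{-2\beta/b}(1/\delta)$&$\log^{-(2\beta-1/2)/b}(1/\delta)$\\
$j^{-p}$&$e^{-\beta j}$&$\delta^2\log^{1+2p}(1/\delta)$&$\delta^2\log^{1+2p}(1/\delta)$\\
\hline\hline
\end{tabular}
\medskip
\caption{Rates for the SPC. In the first two rows $\beta>1/4$.}\label{tab}
\end{table}

The fourth example of \cite{AM}, a severely ill-posed operator under analytic smoothness, violates Assumption~\ref{ass:reg}. Theorem~\ref{thm:main} applies to it, but the two bounds do not match. We do not treat the non-commuting link conditions of \cite{Ma}. The lower bounds for balls use the concentration of Gaussian measures, and they make no claim about non-Gaussian posteriors.

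\section{Proofs and auxiliary results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
The sequence $n_j=\delta^2c_j/\lambda_j$ is non-decreasing. For $j<N$ this gives
\[
w_j\le n_j\le n_{N-1}\le\delta^2c_{N-1}/\alpha\le2^{1+2a}h .
\]
For $j\ge N$ we have $n_j\ge n_N\ge h$, and $\lambda_j\le\alpha$ yields
\[
\tfrac12h\,(N/j)^{1+2a}\le w_j\le h\,(N/j)^{1+2a}.
\]
The remaining assertions follow by summation.
\end{proof}

We use two classical inequalities. The first is the Gaussian isoperimetric inequality \cite{Bor}. If $\zeta$ is a centered Gaussian element, $U$ is the unit ball of its Cameron--Martin space and $A$ is closed, then
\[
\Phi^{-1}(\PP(\zeta\in A+tU))\ge\Phi^{-1}(\PP(\zeta\in A))+t,\qquad t\ge0 .
\]
The second is the Berry--Esseen inequality. Let $Z_j$ be independent and centered, with total variance $s^2\in(0,\infty)$. Then the distribution function of $\sum_jZ_j/s$ differs from $\Phi$ by at most $s^{-3}\sum_j\E|Z_j|^3$. For infinite series this follows by passing to the limit.

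\begin{lem}\label{lem:radial}
Let $\zeta\sim\cN(0,\Gamma)$ with $\Gamma\neq0$, and $G(r):=\PP(\norm\zeta\le r)$. Then
\begin{equation}\label{eq:iso}
\Phi^{-1}(G(r+t))\ge\Phi^{-1}(G(r))+t\,\norm\Gamma^{-1/2},\qquad r,t\ge0 .
\end{equation}
For $\Gamma=\Cad$ write $G=G_\alpha$ and $V:=2\sum_jw_j^2$. Then, for $r,t\ge0$,
\begin{gather}
\Bigl|G_\alpha(r)-\Phi\Bigl(\frac{r^2-\delta^2S(\alpha)}{\sqrt V}\Bigr)\Bigr|\lesssim N^{-1/2},\label{eq:be}\\
G_\alpha(r+t)-G_\alpha(r)\lesssim t\,h^{-1/2}+N^{-1/2}.\label{eq:anti}
\end{gather}
\end{lem}

\begin{proof}
The set $U$ lies in the ball of radius $\norm\Gamma^{1/2}$, which gives \eqref{eq:iso}. For \eqref{eq:be} apply the Berry--Esseen inequality to $\sum_jw_j(\xi_j^2-1)$. By Lemma~\ref{lem:spec} we have $V\asymp Nh^2$ and $\sum_jw_j^3\lesssim Nh^3$.

Write $\theta:=(r^2-\delta^2S(\alpha))/\sqrt V$. Then $r^2\lesssim Nh(1+|\theta|)$. The derivative of $\Phi(\theta)$ with respect to $r$ is therefore $2r\,\Phi'(\theta)/\sqrt V\lesssim h^{-1/2}$. Together with \eqref{eq:be} this gives \eqref{eq:anti}.
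\end{proof}

The next lemma is the core of the lower bounds for balls. Its first item is the standard hypercube bound from signal detection \cite{IS}. The second shows that an estimator of moderate norm cannot keep an undetectable signal from increasing its loss.

\begin{lem}\label{lem:cube}
Let $h>0$, and let $\mathcal I$ be a set of $J\ge256$ indices with $n_j\ge h$ for $j\in\mathcal I$. Let $h\log J\le\tau\le h\sqrt J$. Let $d$ have independent uniformly signed coordinates $\pm\sqrt{\tau/J}$ on $\mathcal I$, and vanish elsewhere. Denote by $\bar\PP$ the joint law of $d$ and of data generated from $\xast=d$.
\begin{enumerate}
\item The law of the data under $\bar\PP$ has $\chi^2$-divergence at most $\tau^2/(h^2J)$ from $\PP_0$. Hence their total variation distance is at most $\tau/(h\sqrt J)$.
\item For every estimator $\hx$ with values in $X$ there is an event of $\bar\PP$-probability at least $1-3/J$ on which
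\begin{gather}
\norm{\hx-d}\ge\norm\hx-4\tau/\sqrt{Jh},\label{eq:harm}\\
\norm{\hx-d}^2\ge\norm\hx^2+\tau/2\qquad\text{whenever }\norm\hx^2\le Jh/256 .\label{eq:gain}
\end{gather}
\end{enumerate}
\end{lem}

\begin{proof}
Put $t:=\sqrt{\tau/J}$ and $\sigma_j^2:=t^2/n_j\le\tau/(Jh)\le1$. The second moment of the likelihood ratio under $\PP_0$ is
\[
\prod_{j\in\mathcal I}\cosh(\sigma_j^2)\le\exp\Bigl(\frac{\tau^2}{2h^2J}\Bigr)\le1+\frac{\tau^2}{h^2J}.
\]
This proves (1).

Given the data, the $d_j$ with $j\in\mathcal I$ are independent, with means $\bar d_j=t\tanh(ty_j/n_j)$. Put $\eta_j:=y_j/\sqrt{n_j}$, so that $|\bar d_j|\le t^2|\eta_j|/\sqrt h$. Under $\bar\PP$ the $\eta_j^2$ are independent, with means at most $2$ and variances at most $6$. By Chebyshev's inequality $\sum_{\mathcal I}\eta_j^2\le4J$ with probability at least $1-2/J$. In that case
\[
\norm{\bar d}\le2\tau/\sqrt{Jh}.
\]
The estimator is fixed once the data are given. Hoeffding's inequality thus shows that, with conditional probability at least $1-1/J$,
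\[
\langle\hx,d-\bar d\rangle\le t\norm\hx\sqrt{2\log J}\le\sqrt2\,\tau\norm\hx/\sqrt{Jh}.
\]
Here we used $\tau\ge h\log J$. On both events $\langle\hx,d\rangle\le\ell\norm\hx$ with $\ell:=4\tau/\sqrt{Jh}$, and hence
\[
\norm{\hx-d}^2\ge\norm\hx^2-2\ell\norm\hx+\tau .
\]
Since $\ell^2\le16\tau/\sqrt J\le\tau$, this implies \eqref{eq:harm}. If $\norm\hx^2\le Jh/256$, then $2\ell\norm\hx\le\tau/2$, which gives \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both items will be shown for every sufficiently large $L$. In the proof of item~(1) the implied constants do not depend on $L$.

\emph{Item (1).} The last sentence of the item follows from \eqref{eq:markov}. To prove the bound, put
\[
u(x):=G_{\ha}(\norm{\hx-x}),\qquad f(x):=\min\{u(x),31/32\}.
\]
Each $G_\alpha$ is continuous and strictly increasing on $[0,\infty)$, so $\cov_\gamma(x)=\PP_x(u(x)\le\gamma)$. Since $\E_xf(x)=\int_0^{31/32}(1-\cov_\gamma(x))\,d\gamma$, we obtain
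\begin{equation}\label{eq:twodelta}
\E_xf(x)-\E_0f(0)\le2\Delta,\qquad x\in\af .
\end{equation}

We use Lemma~\ref{lem:cube} with $h=h(\alpha)$ and
\[
\mathcal I:=\{N+1,\dots,LN\},\quad J=(L-1)N,\quad\tau:=\min\{\varphi_{LN}^2,h\sqrt N\}.
\]
Then $d\in\af$. By Lemma~\ref{lem:spec}, $s:=\tau/(h\sqrt N)\le1$ has the order of the minimum in the assertion. If $\tau<h\log J$, then $s<\log(LN)/\sqrt N$, and the assertion is trivial for large $\overline c$. It is also trivial for small $\underline c$ if $\Delta>1/32$. We exclude these two cases. The lemma then applies, and the laws of the data under $\bar\PP$ and $\PP_0$ are within $s/\sqrt{L-1}$ in total variation.

The event
\[
\mathcal E:=\{\ha\ge\alpha,\ 1/16<u(0)\le15/16\}
\]
depends only on the data, and $\PP_0(\mathcal E)\ge\frac12-\frac18-2\Delta\ge\frac5{16}$. Hence $\bar\PP(\mathcal E)\ge1/4$ for large $L$. On the event of Lemma~\ref{lem:cube}(2) we now bound $f(d)-f(0)$ from below, in three cases. Note that $\ha\ge\alpha$ implies
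\begin{equation}\label{eq:small}
\tr C^\delta(\ha)\lesssim Nh,\qquad\norm{C^\delta(\ha)}\lesssim h .
\end{equation}

(a) Suppose that $\mathcal E$ occurs. Markov's inequality for the posterior and $u(0)\le15/16$ give $\norm\hx^2\le16\tr C^\delta(\ha)\lesssim Nh$. For large $L$ this is at most $Jh/256$. By \eqref{eq:gain},
\begin{equation}\label{eq:radius}
\norm{\hx-d}-\norm\hx\ge\frac{\tau}{4\sqrt{\norm\hx^2+\tau/2}} .
\end{equation}
The right-hand side is $\gtrsim\tau/\sqrt{Nh}=s\sqrt h$. By \eqref{eq:iso} and \eqref{eq:small} it follows that $\Phi^{-1}(u(d))-\Phi^{-1}(u(0))\gtrsim s$. Since $u(0)\in[1/16,15/16]$, we get $f(d)-f(0)\ge c's$, where $c'\in(0,1/32]$ depends only on $a$.

(b) Suppose that $\ha\ge\alpha$. We claim that $f(d)\ge f(0)$. If $\norm\hx^2\le Jh/256$, this follows from \eqref{eq:gain}. Otherwise \eqref{eq:harm} gives, for large $L$,
\[
\norm{\hx-d}\ge\sqrt{Jh}/16-4\sqrt h\ge\sqrt{Jh}/32 .
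\]
By Markov's inequality and \eqref{eq:small} we then have $1-u(d)\lesssim N/J$. So for large $L$ the value $f(d)=31/32$ is maximal.

(c) Suppose that $\ha<\alpha$. Then $N(\ha)\ge N$, and $h(\ha)\asymp\norm{C^\delta(\ha)}\ge\norm{\Cad}\asymp h$. By \eqref{eq:harm} and \eqref{eq:anti},
\[
f(0)-f(d)\lesssim\frac{\tau}{h\sqrt J}+\frac1{\sqrt N}=\frac{s}{\sqrt{L-1}}+\frac1{\sqrt N}.
\]

We integrate these bounds with respect to $\bar\PP$. The exceptional event of Lemma~\ref{lem:cube}(2) costs at most $6/J$. Replacing $\bar\E f(0)$ by $\E_0f(0)$ costs at most $s/\sqrt{L-1}$. Averaging \eqref{eq:twodelta} over $x=d$, we arrive at
\[
2\Delta\ge\bar\E f(d)-\E_0f(0)\ge\frac{c's}4-c''\Bigl(\frac{s}{\sqrt{L-1}}+\frac1{\sqrt N}\Bigr),
\]
with $c''$ depending only on $a$. The assertion follows once $c''/\sqrt{L-1}\le c'/8$.

\emph{Item (2).} Let $\xast\in\af$, and put $\sigma_j:=q_j\sqrt{n_j}$ and $b_j:=(q_j-1)\xast_j$. By Lemma~\ref{lem:spec} we have $q_j\lesssim1$ and $\sigma_j^2\lesssim h$. Only $\bigo(N)$ of the $\sigma_j$ are non-zero. Since $q_j=1$ for $j\le k$,
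\[
\norm b^2\lesssim\varphi_{k+1}^2\le\varphi^2_{\lceil N/L\rceil}.
\]
The definitions of $\bar h$ and $N'$ give $U_1\le N'\bar h\le U_1+\bar h$ and $U_2\le N'\bar h^2\le U_2+\bar h^2$. This means that
\[
0\le\sum_j\sigma_j^2-\sum_jw_j\le\bar h,\qquad0\le\sum_j\sigma_j^4-\sum_jw_j^2\le\bar h^2 .
\]
The loss $\norm{\hx-\xast}^2=\sum_j(\sigma_j\xi_j+b_j)^2$ therefore has mean $\delta^2S(\alpha)+\norm b^2+\bigo(h)$. This proves the bound for the SPC.

The bound for $\Delta$ is trivial if $\norm b^2>h\sqrt N$, so assume the opposite. The variance of the loss is $2\sum_j\sigma_j^4+4\sum_j\sigma_j^2b_j^2$. It lies between $V$ and $V(1+\bigo(N^{-1/2}))$. The centered summands are $\sigma_j^2(\xi_j^2-1)+2\sigma_jb_j\xi_j$. The sum of their third absolute moments is $\lesssim Nh^3+h^{3/2}\norm b^3\lesssim Nh^3$. We apply the Berry--Esseen inequality and then adjust the mean and the variance of the normal approximation. Uniformly in $r\ge0$ this yields
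\[
\Bigl|\PP_{\xast}(\norm{\hx-\xast}\le r)-\Phi\Bigl(\frac{r^2-\delta^2S(\alpha)}{\sqrt V}\Bigr)\Bigr|\lesssim\frac1{\sqrt N}+\frac{\norm b^2}{h\sqrt N}.
\]
Take $r=r_\gamma$, compare with \eqref{eq:be}, and recall that $\delta^2S(\alpha)\asymp Nh$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\omega_j:=\sqrt j\,\varphi_j^2$, and let $K$ be the smallest maximizer in \eqref{eq:R}. Then
\begin{equation}\label{eq:K}
\omega_K\ge R_\delta,\qquad Kn_K\ge R_\delta .
\end{equation}
For each fixed $j$ we have $R_\delta\ge\delta^2j/\kappa_1^2$ when $\delta$ is small. Hence $R_\delta/\delta^2\to\infty$, and $K\to\infty$. Below we choose $\alpha$ from $\delta^2S(\alpha)=tR_\delta$, with $t$ bounded away from zero. Then $\alpha\to0$ and $N\to\infty$, and Lemma~\ref{lem:spec} gives
\begin{equation}\label{eq:sandwich}
(N-1)\,n_{N-1}\lesssim tR_\delta\lesssim Nn_N .
\end{equation}

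\emph{Item (1).} Fix $t>0$, and suppose that $\spc(0)\le tR_\delta/2$ along a sequence $\delta\to0$. If $\omega_{LN}/R_\delta$ stays bounded away from zero, then Theorem~\ref{thm:main}(1) contradicts calibration. We verify this condition for every $t$ if $(\varphi_j)$ is doubling, and for small $t$ if $(\kappa_j)$ is doubling.

Whenever $LN\le K$ and $\delta$ is small, monotonicity gives $\omega_{LN}\ge\omega_K\ge R_\delta$. It remains to consider $LN>K$.

Let $(\varphi_j)$ be doubling. If $N>K$, then \eqref{eq:K} and \eqref{eq:sandwich} give $tR_\delta\gtrsim(N-1)n_K\ge(N-1)R_\delta/K$. Thus $N/K$ is bounded in any case. By doubling, $\omega_{LN}/\omega_K$ is bounded away from zero.

Let $(\kappa_j)$ be doubling. Then $LN>K$ implies $(N-1)n_{N-1}\gtrsim Kn_K\ge R_\delta$, with a constant that does not depend on $t$. For small $t$ this is excluded by \eqref{eq:sandwich}.

\emph{Item (2).} Take $t=M_\delta$ and put $i:=\lceil N/L\rceil$. By \eqref{eq:sandwich} we have $Nn_N/R_\delta\to\infty$. By \eqref{eq:R}, the inequality $jn_j>R_\delta$ implies $\omega_j\le R_\delta$. If $(\kappa_j)$ is doubling, this applies to $j=i$ for small $\delta$. If $(\varphi_j)$ is doubling, we apply it to $j=N$ and use $\varphi_i\lesssim\varphi_N$. In both cases $\sqrt N\varphi_i^2\lesssim R_\delta$. Theorem~\ref{thm:main}(2) now gives $\Delta\lesssim M_\delta^{-1}+N^{-1/2}$ and the bound for the SPC.
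\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Keep $K$ from the previous proof. For small $\delta$ we have $\omega_{K-1}\ge\omega_K\ge R_\delta$. Minimality of $K$ then forces $(K-1)n_{K-1}<R_\delta$, and hence $Kn_K\asymp R_\delta$.

The posterior covariance $\hat C$ satisfies
\begin{equation}\label{eq:op}
\norm{\hat C}\le n_K+(2p+1)\,\tr\hat C/K .
\end{equation}
For $p=0$ this follows from $\hat C=\delta^2\Lambda(\delta^2I+\Lambda)^{-1}\le\delta^2I$. For $p>0$ the entries of $\hat C$ are $n_j\hat v_j$, where $\hat v_j=\Lambda_j/(\Lambda_j+n_j)\le1$ is non-increasing. Those with $j\le K$ are at most $n_K$. For $j>K$ use
\[
\tr\hat C\ge\hat v_j\,\delta^2\sum_{i\le j}i^{2p}\ge\frac{j\,n_j\hat v_j}{2p+1}.
\]

Let $x_0$ satisfy $\spc(x_0)=o(R_\delta)$, and fix $\eta\in(0,1)$. After subtracting $x_0$ from the observations and from $\hx$, apply Lemma~\ref{lem:cube} with
\[
\mathcal I:=\{j:K/2<j\le K\},\qquad h:=4^{-p}R_\delta/K,\qquad\tau:=\eta h\sqrt J .
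\]
By \eqref{eq:K} its hypotheses hold for small $\delta$. Also $\tau\le\eta\varphi_K^2$, so that $\norm d_\varphi^2\le\eta$.

The quantity $(\norm{\hx-x_0}^2+\tr\hat C)/(Jh)$ tends to zero in $\PP_{x_0}$-probability. Since the $\chi^2$-divergence is bounded, it does so under $\bar\PP$ as well. By \eqref{eq:op}, $\norm{\hat C}\lesssim h$ with probability tending to one. On that event \eqref{eq:iso} gives
\[
r_{\gamma_2}-r_{\gamma_1}\le\bigl(\Phi^{-1}(\gamma_2)-\Phi^{-1}(\gamma_1)\bigr)\norm{\hat C}^{1/2}=\bigo(\sqrt h),
\]
which is trivially true if $\hat C=0$. On the other hand, \eqref{eq:gain} in the form \eqref{eq:radius} shows that
\[
\bigl(\norm{\hx-x_0-d}-\norm{\hx-x_0}\bigr)/\sqrt h\to\infty\quad\text{in $\bar\PP$-probability.}
\]
So, with probability tending to one, $\norm{\hx-x_0-d}\le r_{\gamma_2}$ implies $\norm{\hx-x_0}<r_{\gamma_1}$. Write $\cov^\circ_\gamma\le\cov_\gamma$ for the coverage of the open ball. By Lemma~\ref{lem:cube}(1) we conclude that
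\begin{equation}\label{eq:local}
\inf_{\norm{x-x_0}_\varphi^2\le\eta}\cov_{\gamma_2}(x)\le\cov^\circ_{\gamma_1}(x_0)+\eta+o(1).
\end{equation}
Taking $x_0=0$ and letting $\eta\to0$ proves item~(1).

For item~(2), let $t_1<t_2$ be rational and $i\in\mathbb N$. Consider
\[
E:=\bigl\{x\in\af:\ \cov^\circ_{\gamma_1}(x)\le t_1\ \text{and}\ \cov_{\gamma_2}(x)\ge t_2\ \text{for all }\delta\le1/i\bigr\}.
\]
For fixed $\delta$ the map $x\mapsto\PP_x$ is continuous in total variation. By Fatou's lemma $\cov^\circ_{\gamma_1}$ is therefore lower semicontinuous, and $\cov_{\gamma_2}$ is upper semicontinuous. So $E$ is closed.

If $E$ had an interior point in $\af$, it would contain a ball $\{\norm{x-x_0}^2_\varphi\le\eta\}$ with $\eta<\min\{1,t_2-t_1\}$. This contradicts \eqref{eq:local}. Thus each $E$ is nowhere dense. Every $x$ that violates the assertion belongs to one of these countably many sets.
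\end{proof}

For the last theorem we put $\rho_j:=v_j^{-1/2}-1$, evaluated at a deterministic $\alpha$.

\begin{lem}\label{lem:vote}
Let $\alpha>0$ and $0<\sigma\le1$, and let $\mathcal I$ be finite and non-empty. Let $\mathcal H$ be the set of all $x$ with $x_j=\pm\sigma\sqrt{n_j}$ on $\mathcal I$ and $x_j=0$ elsewhere. If $\mathcal H\subset\af$, then every empirical prior satisfies
\[
\dtv\ge1-\frac{700}{Q}-\max_{x\in\mathcal H}\PP_x(\ha<\alpha),\qquad Q:=\sum_{j\in\mathcal I}\min\{1,\sigma^2\rho_j^2\}.
\]
\end{lem}

\begin{proof}
For $j\in\mathcal I$ put $t_j:=\sigma+\min\{1,\sigma\rho_j\}$ and $\pi_j:=\Phi(t_j)-\Phi(\sigma)$. Then $t_j\le\sigma/\sqrt{v_j}$, and $\norm\pi^2\ge\Phi'(2)^2Q\ge Q/350$. Consider the coordinatewise increasing set
\[
\mathcal U:=\Bigl\{b\in\{0,1\}^{\mathcal I}:\ \sum_j\pi_j\bigl(b_j-\Phi(\sigma)\bigr)\ge\norm\pi^2/2\Bigr\}.
\]
Let the $b_j$ be independent Bernoulli variables. By Chebyshev's inequality, $\mathcal U$ has probability at least $1-\norm\pi^{-2}$ if their means are $\Phi(t_j)$. It has probability at most $\norm\pi^{-2}$ if their means are $\Phi(\sigma)$.

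Draw $\xast$ uniformly from $\mathcal H$, with signs $\epsilon_j$, and let $b_j$ be the indicator of $\epsilon_jW_j(\xast)>-t_j$. For each fixed sign vector the definition of $\dtv$ shows that $b\in\mathcal U$ has probability at least $1-\norm\pi^{-2}-\dtv$. If $\ha\ge\alpha$ and $b_j=1$, then
\[
\frac{\epsilon_j\hx_j}{\sqrt{w_j(\ha)}}=\epsilon_jW_j(\xast)+\frac{\sigma}{\sqrt{v_j(\ha)}}\ge\epsilon_jW_j(\xast)+t_j>0 .
\]
Thus $b\le b'$ on $\{\ha\ge\alpha\}$, where $b'_j$ is the indicator of $\epsilon_j\hx_j>0$.

Given the data, the signs are independent, and the more likely value of $\epsilon_j$ is the sign of $y_j$. Hence $b'$ is conditionally stochastically dominated by the vector of indicators of $\epsilon_jy_j>0$. Unconditionally these indicators are independent with mean $\Phi(\sigma)$. So $b'\in\mathcal U$ has probability at most $\norm\pi^{-2}$. Combining the two estimates proves the lemma.
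\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Write $\alpha=\nu^{-D}$, so that $\rho_j=\sqrt{1+(j/\nu)^D}-1$. For $\nu\ge1$, Lemma~\ref{lem:spec} gives $\delta^2S(\alpha)\asymp\delta^2\nu^{1+2p}$. The hypothesis of Lemma~\ref{lem:vote} reads $\sigma^2\delta^2\sum_{\mathcal I}j^{2\beta+2p}\le1$.

First let $\beta<a+1/2$, that is, $2\beta+2p<D$. Fix $\delta$ and $\alpha$. Take $\mathcal I=\{i+1,\dots,2i\}$ and $\sigma^2=\delta^{-2}(2i)^{-2\beta-2p}/i$, and let $i\to\infty$. Then $Q$ is at least of order $\min\{i,i^{D-2\beta-2p}\}\to\infty$. Also $i\sigma^2\to0$, so $\PP_x$ approaches $\PP_0$ in total variation, uniformly on $\mathcal H$. Lemma~\ref{lem:vote} gives $\dtv\ge1-\PP_0(\ha<\alpha)$. Now let $\alpha\to0$.

From here on $\beta\ge a+1/2$. Put $K_*:=\delta^{-2/(1+2\beta+2p)}$ and
\[
\nu_\delta:=\begin{cases}\delta^{-1/(\beta+p)},&\beta+p\le D,\\ K_*^{1+1/(2D)},&\beta+p>D.\end{cases}
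\]
In both cases $\nu_\delta=\delta^{-2/(1+2\beta'+2p)}$, and hence $R'_\delta=\delta^2\nu_\delta^{1+2p}$.

\emph{Item (1).} Choose $\nu\to\infty$ with $\nu/\nu_\delta\to0$ so slowly that $\sup_{S^\beta}\spc=o(\delta^2\nu^{1+2p})$. By \eqref{eq:markov} the last term in Lemma~\ref{lem:vote} tends to zero. It remains to choose $\mathcal H\subset S^\beta$ with $Q\to\infty$.

If $\beta+p\le D$, take $\mathcal I=\{j:\nu_\delta/2<j\le\nu_\delta\}$ and $\sigma^2=1/|\mathcal I|$. Then $Q\ge\min\{|\mathcal I|,\min_{\mathcal I}\rho_j^2\}\to\infty$.

If $\beta+p>D$, take $\mathcal I=\{j:K_*/2<j\le K_*\}$ and $\sigma=1$. Then
\[
Q\gtrsim K_*\min\{1,(K_*/\nu)^{2D}\}=\min\{K_*,(\nu_\delta/\nu)^{2D}\}\to\infty .
\]

\emph{Item (2).} Let $\nu:=M_\delta^{1/(1+2p)}\nu_\delta$. Put $k:=0$ if $\beta+p\le D$, and $k:=\lfloor K_*\rfloor$ otherwise. Use the multipliers $q_j=1$ for $j\le k$ and $q_j=\sqrt{v_j}$ for $j>k$. By \eqref{eq:q} we have $|m_j|\le\sqrt{v_j}\,|y_j|$ for $j>k$, so $m\in X$ almost surely. The standardized error is
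\[
W_j(\xast)=\begin{cases}(1+\rho_j)\,\xi_j,&j\le k,\\ \xi_j-\rho_j\xast_j/\sqrt{n_j},&j>k.\end{cases}
\]
We have $\rho+\rho^2/2-\log(1+\rho)\le\rho^2$ for $\rho\ge0$. The Kullback--Leibler divergence of the law of $W(\xast)$ from $\mu$ is therefore at most
\[
H:=\sum_{j\le k}\rho_j^2+\sum_{j>k}\frac{\rho_j^2(\xast_j)^2}{n_j}\le\sum_{j\le k}\rho_j^2+\delta^{-2}\sup_{j>k}\rho_j^2\,j^{-2\beta-2p}.
\]
Note that $\rho_j\le(j/\nu)^{\theta}$ for every $\theta\in[D/2,D]$. If $\beta+p\le D$, we take $\theta=\beta+p$ and find $H\le(\nu_\delta/\nu)^{2\beta+2p}$. Otherwise we take $\theta=D$ and find $H\le2K_*^{2D+1}\nu^{-2D}=2(\nu_\delta/\nu)^{2D}$. In both cases $H\to0$ uniformly over $S^\beta$, and Pinsker's inequality gives $\dtv\to0$.

Finally, $k\le\nu$ for small $\delta$, so that $v_j\ge1/2$ for $j\le k$. The variance of $\hx$ is thus at most $2\delta^2S(\alpha)$. Its squared bias is at most $\norm{\Cad}H$. Hence $\sup_{S^\beta}\spc\lesssim\delta^2\nu^{1+2p}=M_\delta R'_\delta$.
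\end{proof}

\end{document}
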